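\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\g}{\mathsf g}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\diag}{\operatorname{diag}}

\title{Minimum-energy steering of non-Markovian Gaussian processes\\ from noisy measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

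\begin{document}
\maketitle

\begin{abstract}
Alpago, Chen, Georgiou and Pavon found the least-energy control that gives the output of a linear stochastic system a prescribed terminal Gaussian law, when the state is observed exactly and noise and control share one channel. They left open the case of partial, noisy measurements. We treat that case under a controllability assumption on the output, for arbitrary noise channels and without requiring a finite-dimensional realization. For each centered Gaussian target whose covariance exceeds that of the filtering error, a pair of matrix equations gives the infimum of the energy and decides whether it is attained. It need not be. Under a condition on the first instants of the measurement, every reachable law, Gaussian or not, has a unique optimal control, which is a causal function of the measurements. For finite-dimensional systems with analytic coefficients that satisfy two generic rank conditions, every reachable law has an optimal control if and only if there are at least as many sensors as steered outputs.
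\end{abstract}

\section{Introduction}

We start from a linear stochastic system that is seen only through noisy sensors,
\begin{subequations}\label{system}
\begin{align}
dx&=A(t)x\,dt+B(t)u\,dt+B_1(t)\,dw,\qquad x(0)\sim\cN(0,\Sigma_0),\\
do&=D(t)x\,dt+dw_1,\qquad o(0)=0,\\
y&=Cx .
\end{align}
\end{subequations}
The coefficients are continuous, $w$ and $w_1$ are standard Wiener processes, and $x(0),w,w_1$ are independent. The control $u$, the measurement $o$ and the output $y$ have dimensions $m,r,p\ge1$. We wish to choose $u$, on the basis of the past of $o$, so that $y(T)$ has a prescribed law and the energy
\[
J(u)=\E\int_0^Tu(t)'u(t)\,dt
\]
is least.

Much is known when the state is observed exactly and the target is Gaussian. For $C=I$, $\Sigma_0>0$ and $B_1=B$, the solution is in \cite{CGP1}, and singular covariances are studied in \cite{CCGP}. For $C=I$, $\Sigma_0>0$ and general $B_1$, existence and uniqueness are due to Liu and Tsiotras \cite{LT}. Alpago, Chen, Georgiou and Pavon \cite{ACGP} prescribed only the law of the non-Markovian output $y(T)$. With $B_1=B$ and $\Sigma_0>0$, they reduced the problem to a quadratic matrix equation and solved it. They named steering from noisy partial observations as the next problem.

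The closest work on that problem is \cite{CGPout}, where $C=I$. It identifies the covariances strictly above the Kalman error covariance as reachable and gives a sufficient condition for optimality. It also cautions that a minimizer may not exist, without determining when. For a scalar state with zero initial variance, \cite[Theorem 3]{LT} finds the optimal feedback for terminal variances below a threshold. In discrete time, output feedback is studied in \cite{ROT} and randomized policies in \cite{BB,LRT}.

For general laws the subject goes back to Schr\"odinger's bridge problem, surveyed in \cite{Leo}. When the noise and control channels differ, energy is no longer a relative entropy, and one is led to stochastic optimal transport. Existence and duality are known there in the weak formulation \cite{MT,TT,Mik}. Recent work covers constraints on path functionals \cite{Nak} and computation with mismatched channels \cite{BECH}. A weak solution, however, may use randomness that is not contained in the driving noise \cite{Tsi}.

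This distinction matters for \eqref{system}. At time $0$ the controller has measured nothing, while the cheapest way to spread the output may be to act randomly from the very start. Whether an optimal control exists thus depends on how fast the first measurements supply information. Under the controllability assumption \eqref{ctrl} we prove the following.
\begin{enumerate}
\item For every target law, randomization does not lower the infimum of the energy. Under a condition (H) near $t=0$, every reachable law has a unique optimal control, and it is a causal function of the measurements (Theorem \ref{thm:general}).
\item For every centered Gaussian target with covariance strictly above that of the filtering error, two $p\times p$ matrix equations give the infimum. A rank equality is necessary and sufficient for it to be attained, and the optimal control is then linear (Theorem \ref{thm:gauss}). The quadratic equation of \cite{ACGP} is a special case.
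\item Let \eqref{system} have analytic coefficients and satisfy the generic rank conditions \eqref{generic}. Then every reachable law has an optimal control if and only if $r\ge p$. If $r<p$, the covariances in item 2 that have no optimal control form a nonempty set of codimension at least $r$ (Theorem \ref{thm:sensors}).
\end{enumerate}
The first two results need no finite-dimensional realization. We do not solve the matrix equations in closed form in general. When (H) fails, we give no test of attainment for individual non-Gaussian targets.

Section \ref{background} recalls the innovations form of the model and the facts that we quote. Section \ref{formulation} states the problem and a relaxation of it. Section \ref{solution} proves the three theorems, and Section \ref{examples} applies them to a stochastic oscillator and to an integrator.

\section{Background}\label{background}

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $e_1,\dots,e_p$ for the standard basis of $\R^p$.

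Let $\Phi$ be the transition matrix of $A$, and let
\[
\dot P=AP+PA'+B_1B_1'-PD'DP,\qquad P(0)=\Sigma_0 .
\]
For $u=0$, the Kalman filter maps the measurement to its innovation $v$, a standard Wiener process. This map is linear, causal and causally invertible. Apply the same map to the controlled measurement $o$ and call the result $\eta$. Then $\eta$ carries the same information as $o$, and by linearity
\begin{equation}\label{innov}
y(T)=\int_0^T\ell\,dv+\int_0^Tku\,dt+\tilde y,\qquad
d\eta=(\g u)\,dt+dv,\qquad (\g u)(t)=\int_0^tg(t,s)u(s)\,ds .
\end{equation}
Here $\tilde y\sim\cN(0,\tilde\Sigma)$ is independent of $v$, and
\begin{equation}\label{kl}
k(t)=C\Phi(T,t)B(t),\qquad \ell(t)=C\Phi(T,t)P(t)D(t)',\qquad \tilde\Sigma=CP(T)C' .
\end{equation}
The kernel is $g(t,s)=D(t)\Phi_c(t,s)B(s)$, where $\Phi_c$ is the transition matrix of $A-PD'D$.

The form \eqref{innov} does not depend on a state space. Suppose that the uncontrolled terminal output and the uncontrolled sensor signal are centered, jointly Gaussian and independent of $w_1$, and that the signal is continuous in mean square. Suppose that the control adds $\int_0^Tku\,dt$ to the output and acts on the signal through a bounded causal kernel. The innovations theorem \cite{Kai,Hit} provides a causally invertible whitening filter, of the form identity minus a Volterra operator. The $L^2$ norm of its kernel at time $t$ is at most the standard deviation of the signal. Hence \eqref{innov} holds again, with $g$ bounded.

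We shall use four standard facts.
\begin{itemize}
\item[(F1)] A set $\Gamma\subset\R^p\times\R^p$ is \emph{cyclically monotone} if $\sum_iq_i'(a_{i+1}-a_i)\le0$ for every finite cycle of points $(a_i,q_i)\in\Gamma$. If moreover $|q|\le L$ on $\Gamma$, then $\Gamma$ lies in the graph of the subdifferential of an $L$-Lipschitz convex function \cite[Theorem 24.8 and its proof]{Roc}.
\item[(F2)] A pointwise bounded sequence of convex functions on an open convex set has a subsequence that converges to a finite convex function \cite[Theorem 10.9]{Roc}. Such a function has a second-order Taylor expansion almost everywhere \cite[Section 6.4]{EG}.
\item[(F3)] If $d\ge0$ is convex on $\R^p$, then $\sup_{|h|\le\eps}d(h)\le\sum_{i,\pm}d(\pm\sqrt p\,\eps e_i)$. Indeed, the ball lies in the convex hull of these $2p$ points.
\item[(F4)] Let $dz=b\,dt+\sigma\,dv$ with $\E\int(|b|+|\sigma|^2)\,dt<\infty$. The stochastic differential equation with drift $\E[b(t)\mid z(t)=\cdot\,]$ and diffusion matrix $\E[\sigma\sigma'(t)\mid z(t)=\cdot\,]$ has a weak solution with the same one-time laws as $z$ \cite[Corollary 3.7]{BS}.
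\end{itemize}

\section{Problem formulation}\label{formulation}

Our data are square-integrable matrix functions $k$ and $\ell$, of sizes $p\times m$ and $p\times r$, a bounded measurable kernel $g$, a matrix $\tilde\Sigma\ge0$, and the law of a square-integrable vector $\xi\in\R^p$. The vector $\xi$ represents what is known at time $0$. We set
\begin{equation}\label{model}
z^0(t)=\xi+\int_0^t\ell\,dv,\qquad z(t)=z^0(t)+\int_0^tku\,ds,\qquad y(T)=z(T)+\tilde y,
\end{equation}
and define $\eta$ as in \eqref{innov}. For \eqref{system} we have $\xi=0$. The setting of \cite{ACGP} corresponds to $\ell=k$, $v=w$, $g=0$, $\tilde\Sigma=0$ and $z(t)=C\Phi(T,t)x(t)$. We assume throughout that
\begin{equation}\label{ctrl}
G(t):=\int_t^Tkk'\,ds\quad\text{satisfies}\quad 0<G(t)<G(0)\quad\text{for }0<t<T .
\end{equation}
That is, the terminal output is controllable on every initial and every final subinterval.

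A \emph{randomized control} is a progressively measurable $u$ with $J(u)<\infty$, defined on any space with a filtration $(\cG_t)$ that satisfies the usual conditions. We require that $\xi$ be $\cG_0$-measurable, that $v$ be a $(\cG_t)$-Wiener process, and that $\tilde y$ be independent of $\cG_T$.

The control is \emph{admissible} if $U(t)=\int_0^tu\,ds$ is adapted both to the augmented filtration of $(\xi,\eta)$ and to that of $(\xi,v)$. The first requirement says that $u$ is computed from the measurements. The second says that the closed loop is solved in the strong sense. Let $\mathcal U(\rho)$ be the set of admissible controls with $y(T)\sim\rho$. We call $\rho$ \emph{reachable} if this set is nonempty.

\begin{problem}\label{pb:main}
Minimize $J(u)$ over $u\in\mathcal U(\rho)$.
\end{problem}

Only laws of the form $\rho=\nu*\cN(0,\tilde\Sigma)$ can occur. By taking characteristic functions, $y(T)\sim\rho$ is then equivalent to $z(T)\sim\nu$.

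\begin{problem}\label{pb:relaxed}
Minimize $J(u)$ over the randomized controls with $z(T)\sim\nu$. Denote the infimum by $\cJ(\nu)$.
\end{problem}

\section{Solution to the steering problem with noisy measurements}\label{solution}

Propositions \ref{p:energy}--\ref{p:path} use only the part $G(t)>0$ of \eqref{ctrl}.

\subsection{The relaxed problem}

We first express the energy through a martingale. Related identities appear in \cite{BSV,EMZ}. For a square-integrable martingale $M$, put $Y=M-z^0$ and
\[
\cI(M)=\E\Big\{Y(0)'G(0)^{-1}Y(0)+\int_{(0,T)}\tr\big(G^{-1}d[Y]\big)\Big\}.
\]

\begin{proposition}\label{p:energy}
(i) For a randomized control $u$, let $M(t)=\E[z(T)\mid\cG_t]$ and $\lambda=G^{-1}(M-z)$. Then $M(T)=M(T-)$ and
\[
J(u)=\cI(M)+\E\int_0^T|u-k'\lambda|^2dt .
\]
(ii) Let $M$ be a square-integrable martingale with $M(T)=M(T-)$ and $\cI(M)<\infty$. Then the control
\[
u(t)=k(t)'\Big[G(0)^{-1}Y(0)+\int_{(0,t]}G^{-1}dY\Big]
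\]
gives $z(T)=M(T)$ and $J(u)=\cI(M)$.
\end{proposition}

\begin{proof}
(i) Since $z$ is continuous, $z(T)$ is $\cG_{T-}$-measurable, so $M(T)=M(T-)$. We have
\[
G\lambda=Y-\int_0^tku\,ds=\E\Big[\int_t^Tku\,ds\,\Big|\,\cG_t\Big].
\]
By the Cauchy--Schwarz and Jensen inequalities, $\E\,\lambda'G\lambda\le\E\int_t^T|u|^2ds$, which tends to $0$ as $t\to T$. It\^o's formula gives
\[
d(\lambda'G\lambda)=\big(|u-k'\lambda|^2-|u|^2\big)dt+2\lambda(t-)'dY+\tr\big(G^{-1}d[Y]\big).
\]
On $[0,t]$ with $t<T$, the stochastic integral has mean zero, because $\sup|\lambda|$ is square integrable there. Take expectations and let $t\to T$.

(ii) Call the bracket $\lambda$. The It\^o isometry and Tonelli's theorem give $J(u)=\cI(M)$. They also give $\E\,\lambda'G\lambda\le\cI(M)$, since $G$ is nonincreasing. Integration by parts yields $G\lambda=Y-\int_0^tku\,ds=M-z$. Therefore $\E|M(t)-z(t)|^2\le\|G(t)\|\,\cI(M)\to0$.
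\end{proof}

The next result is a version of the duality in \cite{MT,TT,Mik}. We include the proof because our coefficients are only square integrable. For $f$ bounded and Lipschitz, let
\[
V_f(t,a)=\inf_u\E\Big\{\int_t^T|u|^2ds+f\Big(a+\int_t^T\ell\,dv+\int_t^Tku\,ds\Big)\Big\},
\]
where $u$ is adapted to the increments of $v$ after $t$. This function is bounded and is Lipschitz in $a$.

\begin{proposition}\label{p:dual}
(i) For $t<T$, the function $a\mapsto a'G(t)^{-1}a-V_f(t,a)$ is convex.

(ii) For every initial law and every randomized control, $V_f(t,z(t))+\int_0^t|u|^2ds$ is a submartingale.

(iii) Problem \ref{pb:relaxed} has a solution whenever $\cJ(\nu)<\infty$, and
\begin{equation}\label{duality}
\cJ(\nu)=\sup_f\Big\{\E V_f(0,\xi)-\int f\,d\nu\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
(i) Replace $u$ by $u-k'G(t)^{-1}a$. This removes $a$ from the argument of $f$ and exhibits $V_f(t,a)-a'G(t)^{-1}a$ as an infimum of affine functions of $a$.

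(ii) Use a constant control $c$ on $[s,t]$. Continue with nearly optimal controls, chosen on a fine countable partition of $\R^p$. As $f$ is Lipschitz, this gives
\[
V_f(s,a)\le(t-s)|c|^2+\E V_f\Big(t,\,a+\int_s^t\ell\,dv+\int_s^tkc\,d\tau\Big).
\]
The increments of $v$ after $s$ are independent of $\cG_s$, so the claim follows for adapted step controls. These are dense in $L^2$, and the inequality passes to the limit.

(iii) Identify a control with the law of $(\xi,v,U)$ on the product of $\R^p$ and two spaces of continuous paths. The law of $(\xi,v)$ is fixed, and the increments of $v$ after each $t$ must be independent of the past of $(\xi,v,U)$. These constraints are linear and weakly closed. The energy $\E\int|\dot U|^2dt$, taken to be $\infty$ unless $U$ is absolutely continuous, is affine and lower semicontinuous. Its sublevel sets are tight, hence compact.

Approximate $k$ and $\ell$ in $L^2$ by step functions. On each sublevel set, this approximates $z(T)$ uniformly in mean square by continuous functions of $(\xi,v,U)$. So the law of $z(T)$ depends continuously, and affinely, on the law of the control. Thus $\cJ$ is convex, has compact sublevel sets, and is attained when finite.

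Pair finite signed measures with bounded Lipschitz functions. The Fenchel--Moreau theorem gives
\[
\cJ(\nu)=\sup_f\Big\{\inf_u\big[J(u)+\E f(z(T))\big]-\int f\,d\nu\Big\}.
\]
The inner infimum is at least $\E V_f(0,\xi)$ by (ii), and at most this number by the partition argument.
\end{proof}

Fix now a solution $u$ of Problem \ref{pb:relaxed}, and let $\psi=G^{-1}M$. By Proposition \ref{p:energy},
\begin{equation}\label{ustar}
u=k'\lambda,\qquad \lambda=\psi-G^{-1}z .
\end{equation}
The supremum in \eqref{duality} need not be attained, so we work along a maximizing sequence.

\begin{proposition}\label{p:regret}
There are convex functions $\varphi^n_t$ on $\R^p$ and adapted processes $d^n_t$, with $\E d^n_0\le2^{-n}$, such that for every $h\in\R^p$
\[
\Delta^n_t(h):=d^n_t+\varphi^n_t\big(z(t)+G(t)h\big)-\varphi^n_t(z(t))-h'M(t),\qquad 0\le t<T,
\]
is a nonnegative supermartingale.
\end{proposition}

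\begin{proof}
Choose $f_n$ within $2^{-n}$ of the supremum in \eqref{duality}, and let $2\varphi^n_t(a)=a'G(t)^{-1}a-V_{f_n}(t,a)$. The control $u-k'h$, started from $\xi+G(0)h$, has the trajectory $z+Gh$, which ends at $z(T)$. By Proposition \ref{p:dual}(ii),
\[
2\Delta^n_t(h):=\E\Big[\int_t^T|u-k'h|^2ds+f_n(z(T))\,\Big|\,\cG_t\Big]-V_{f_n}\big(t,z(t)+G(t)h\big)
\]
is a nonnegative supermartingale. Put $d^n_t=\Delta^n_t(0)$. Expanding the square and using $\E[\int_t^Tku\,ds\mid\cG_t]=M(t)-z(t)$ gives the stated formula.
\end{proof}

Let $\Gamma_t$ be the support of the law of $(z(t),\psi(t))$. Let $\Gamma^0_t$ be the set of pairs $(a,q)$ such that
\begin{equation}\label{approxsub}
\sup_b\big\{\varphi^n_t(a)+q'(b-a)-\varphi^n_t(b)\big\}\to0\qquad(n\to\infty).
\end{equation}
For fixed $t$, almost surely $\Delta^n_t(h)\ge0$ for all $n$ and $h$, and $d^n_t\to0$. Hence $(z(t),\psi(t))\in\Gamma^0_t$ almost surely, and $\Gamma_t$ lies in the closure of $\Gamma^0_t$. Summing \eqref{approxsub} over a cycle shows that $\Gamma^0_t$, and therefore $\Gamma_t$, is cyclically monotone.

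\subsection{Removing the randomization}

We show that two optimal trajectories with the same measurements cannot separate. This needs bounds on the oscillation of $\Gamma_t$ along a trajectory. Convexity plays the role that it has in Brenier's theorem \cite{Bre}. Our first bound is a stochastic analogue of the propagation of second-order regularity along deterministic optimal trajectories \cite{CFS}. Let
\[
\omega_t(a,\eps)=\diam\{q:(b,q)\in\Gamma_t,\ |b-a|<\eps\},\qquad \diam\emptyset=0 .
\]
This function, like its variant $\hat\omega$ below, is Borel in $(t,a)$, being an essential supremum over two independent copies of $(z(t),\psi(t))$. The graph of $t\mapsto\Gamma_t$ is also Borel. So, almost surely, $(z(t),\psi(t))\in\Gamma_t$ for almost every $t$.

\begin{proposition}\label{p:later}
Let $0\le s<t_1<T$, and suppose that $z(s)$ has a density. Let $\Omega_j$ be the essential supremum of $t\mapsto\omega_t(z(t),1/j)$ on $[s,t_1]$. Then $\liminf_{j\to\infty}j\,\Omega_j<\infty$ almost surely.
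\end{proposition}

\begin{proof}
Let $c=2\sqrt p\,\|G(t_1)^{-1}\|$, and consider the nonnegative supermartingales
\[
W^{n,j}_t=\sum_{i,\pm}\Delta^n_t(\pm ce_i/j).
\]

\emph{A bound at time $s$.} Fix $(a_0,q_0)\in\Gamma^0_s$ and subtract constants so that $\varphi^n_s(a_0)=0$. By \eqref{approxsub}, $\varphi^n_s(a)\ge q_0'(a-a_0)-o(1)$ for all $a$, and $\varphi^n_s(a)\le q'(a-a_0)+o(1)$ for $(a,q)\in\Gamma^0_s$. Thus the sequence is pointwise bounded on the convex hull of the first projection of $\Gamma^0_s$. The boundary of a convex set is Lebesgue null, so $z(s)$ is almost surely in the interior of this hull.

By (F2), we may pass to a subsequence that converges on this interior to a convex function, which almost surely has a second-order expansion at $z(s)$. Now $W^{n,j}_s-2p\,d^n_s$ is a sum of $p$ second differences of $\varphi^n_s$ at $z(s)$, with steps $cG(s)e_i/j$. Consequently
\[
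\Xi:=\limsup_j\,\limsup_n\,j^2W^{n,j}_s<\infty\quad\text{almost surely}.
\]

\emph{The oscillation at time $t\in[s,t_1]$.} Let $(b,q)\in\Gamma^0_t$ with $|b-z(t)|<1/j$, and let $|h|=1/j$. By \eqref{approxsub} and the nonnegativity of $\Delta^n_t$,
\[
\Delta^n_t\big(G(t)^{-1}(b+h-z(t))\big)\ \ge\ \Delta^n_t\big(G(t)^{-1}(b-z(t))\big)+(q-\psi(t))'h-o(1)\ \ge\ (q-\psi(t))'h-o(1).
\]
By (F3), the left side is at most $W^{n,j}_t$. Taking $h$ parallel to $q-\psi(t)$, we obtain
\[
\omega_t(z(t),1/j)\le2j\liminf_nW^{n,j}_t\quad\text{almost surely}.
\]

\emph{Conclusion.} Let $S^{n,j}$ be the essential supremum of the family of random variables $W^{n,j}_t$, $t\in[s,t_1]$. It equals the supremum of a countable subfamily, so the maximal inequality for nonnegative supermartingales applies to it, conditionally on $\cG_s$. By Fubini's theorem, $\Omega_j\le2j\liminf_nS^{n,j}$ almost surely. With Fatou's lemma, for $\kappa>0$,
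\[
\PP(j\,\Omega_j>2\kappa)\le\E\min\Big\{1,\ \kappa^{-1}\limsup_nj^2W^{n,j}_s\Big\}.
\]
A second use of Fatou's lemma gives $\PP(\liminf_jj\,\Omega_j>2\kappa)\le\E\min\{1,\Xi/\kappa\}$. Let $\kappa\to\infty$.
\end{proof}

With noisy measurements $z(0)=0$, so Proposition \ref{p:later} says nothing about the initial time. There we rely on the smoothing effect of the innovation, an idea familiar from the theory of strong solutions \cite{Ver} and related to the innovations problem \cite{AM}. Put $R(t)=\int_0^t\ell\ell'\,ds$ and consider the following condition.
\begin{itemize}
\item[(H)] There is $t_0\in(0,T)$ such that, on $(0,t_0]$, we have $R>0$ and $kk'=\ell\beta$ for some square-integrable $\beta$, and
\[
\int_0^{t_0}|R^{-1/2}k|^2\,\|R\|^{1/2}\,dt<\infty .
\]
\end{itemize}
It holds, for instance, if $k$ and $\ell$ are continuous and $\rank\ell(0)=p$. In that case $\beta=\ell'(\ell\ell')^{-1}kk'$ is bounded near $0$, and the integrand is $O(t^{-1/2})$.

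Under (H), let $\alpha=1+|R^{-1/2}k|^2$. For an integer $L$ and a continuous path $\pi$, define
\begin{align*}
\hat\omega^L_t(a,\eps)&=\diam\big\{R(t)^{1/2}q:\ (b,q)\in\Gamma_t,\ |q|<L,\ |R(t)^{-1/2}(b-a)|<\eps\big\},\\
I^L_s(\pi)&=\liminf_{j\to\infty}\ j\int_0^s\alpha(t)\,\hat\omega^L_t(\pi(t),1/j)\,dt .
\end{align*}

\begin{proposition}\label{p:zero}
Under (H), $z(s)$ has a density for $0<s\le t_0$. Moreover, almost surely $I^L_s(z)\to0$ as $s\downarrow0$, for every $L$.
\end{proposition}

\begin{proof}
On $[0,t_0]$, \eqref{ustar} gives $dz=\ell(dv+\beta\lambda\,dt)$. The paths of $\lambda$ are bounded there, so $\int_0^{t_0}|\beta\lambda|^2dt<\infty$ almost surely. Stop when this integral reaches $n$, apply Girsanov's theorem, and let $n\to\infty$. This shows that the law of $z$ on $[0,t_0]$ is absolutely continuous with respect to that of $z^0$. It therefore suffices to prove both claims for $z^0$. The first is clear.

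Fix $t$ and let $L_t=L\|R(t)\|^{1/2}$. The pairs $(R^{-1/2}b,R^{1/2}q)$, with $(b,q)\in\Gamma_t$ and $|q|<L$, form a cyclically monotone set. By (F1), they lie in the graph of $\partial\phi$ for some $L_t$-Lipschitz convex $\phi$.

For $a\in\R^p$ and $q_0\in\partial\phi(a)$, put $d(h)=\phi(a+h)-\phi(a)-q_0'h\ge0$. If $q_1\in\partial\phi(a+h_1)$ with $|h_1|<\eps$, then $d(h_1+h)\ge(q_1-q_0)'h$ for all $h$. Hence (F3) gives
\[
\eps\,\hat\omega^L_t(R^{1/2}a,\eps)\le2\sum_i\big[\phi(a+2\sqrt p\,\eps e_i)+\phi(a-2\sqrt p\,\eps e_i)-2\phi(a)\big].
\]
Given $\xi$, the vector $R^{-1/2}z^0(t)$ is a translate of a standard Gaussian vector $Z$. Also $\partial_i^2\,\E\phi(a+Z)=\E[Z_i\,\partial_i\phi(a+Z)]\le L_t$. It follows that $\E\,\hat\omega^L_t(z^0(t),\eps)\le8p^2L_t\,\eps$. By Fatou's lemma,
\[
\E I^L_s(z^0)\le8p^2L\int_0^s\alpha\|R\|^{1/2}dt\to0\qquad(s\downarrow0).
\]
Since $I^L_s$ is monotone in $s$, the convergence also holds almost surely.
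\end{proof}

\begin{proposition}\label{p:path}
If (H) holds, or if $\xi$ has a density, then every solution of Problem \ref{pb:relaxed} is admissible.
\end{proposition}

\begin{proof}
Admissibility depends only on the law of $(\xi,v,U)$, so we work on the canonical space. Discard a null set so that, at every remaining sample point:
\begin{itemize}
\item $\psi$ is locally bounded on $[0,T)$;
\item for almost every $t$, \eqref{ustar} holds and $(z(t),\psi(t))\in\Gamma_t$;
\item the conclusions of Propositions \ref{p:later} and \ref{p:zero} hold whenever they apply, with $s,t_1$ rational.
\end{itemize}
The process $\bar z=\xi+\int_0^\cdot\ell\,d\eta$ is adapted to $(\xi,\eta)$. Fix a rational $t_1\in(0,T)$ and two sample points at which $\bar z$ agrees on $[0,t_1]$. Write $\delta$ for differences between them, and $z$ for the path at the first one. On $[0,t_1]$,
\begin{equation}\label{diff}
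\delta z(t)=\int_0^t\big(k\,\delta u-\ell\,\g\delta u\big)d\tau,\qquad
\delta u=k'\delta\lambda,\qquad \delta\lambda=\delta\psi-G^{-1}\delta z .
\end{equation}
We claim that $\delta\lambda=0$ almost everywhere on $[0,t_1]$.

\emph{No separation at time $0$ under (H).} Choose an integer $L$ that strictly bounds both paths of $|\psi|$ on $[0,t_0]$. Let $\sigma(t)=\int_0^t\alpha|R^{1/2}\delta\lambda|\,d\tau$, which is finite for $t\le t_0$. Both $|\delta u|$ and $|R^{-1/2}k\,\delta u|$ are at most $\alpha|R^{1/2}\delta\lambda|$. Moreover, $R$ is nondecreasing, and $|R(t)^{-1/2}\int_0^t\ell\chi\,d\tau|\le\|\chi\|_{L^2(0,t)}$ for every $\chi$. So \eqref{diff} gives
\[
|R(t)^{-1/2}\delta z(t)|\le c\,\sigma(t),\qquad c=1+\sqrt T\sup\|g\| .
\]
Suppose that $\sigma(s)>0$ for some $s<\min(t_0,t_1)$. For large $j$, the function $c\sigma$ reaches $1/j$ before time $s$. Until then,
\[
|R^{1/2}\delta\lambda|\le\hat\omega^L_t(z(t),1/j)+\|R\|\,\|G^{-1}\|/j .
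\]
Multiply by $j\alpha$, integrate up to that time, and let $j\to\infty$:
\[
1/c\le I^L_s(z)+\int_0^s\alpha\|R\|\,\|G^{-1}\|\,dt .
\]
By Proposition \ref{p:zero} this fails for small $s$. Hence $\delta\lambda=0$ almost everywhere on $[0,s]$, for some rational $s\in(0,t_1)$ at which $z(s)$ has a density. If instead $\xi$ has a density, take $s=0$.

\emph{No separation later.} Now let $\sigma(t)=\int_0^t(1+|k|^2)|\delta\lambda|\,d\tau$. By \eqref{diff}, $|\delta z|\le c\sigma$ for some constant $c>0$. Let $t_*\ge s$ be the last zero of $\sigma$ in $[0,t_1]$, and suppose that $t_*<t_1$. The first times $\tau_j$ at which $c\sigma=1/j$ decrease to $t_*$. On $[t_*,\tau_j)$ we have $|\delta\psi|\le\Omega_j$ almost everywhere. Therefore
\[
1/c\le\big(j\,\Omega_j+\|G(t_1)^{-1}\|\big)\int_{t_*}^{\tau_j}(1+|k|^2)\,dt .
\]
By Proposition \ref{p:later}, the right side tends to $0$ along a subsequence. This contradiction proves the claim.

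Thus $U(t_1)$ is constant under almost every regular conditional law given $\bar z|_{[0,t_1]}$, and so it is almost surely a Borel function of that path. By continuity, $U$ is adapted to $(\xi,\eta)$. The same argument with $g=0$ shows that it is adapted to $(\xi,v)$.
\end{proof}

Under (H), two further conclusions follow. First, the mixture of two optimal laws is optimal, so under it $U$ is a function of $(\xi,v)$. The two laws have the same $(\xi,v)$-marginal, and hence they coincide.

Second, let $\hat u(t,z(t))=\E[u(t)\mid z(t)]$. By (F4), there is a process with the one-time laws of $z$, drift $k\hat u$, and covariation $\ell\ell'dt$. On an enlarged space, its martingale part is an integral of $\ell$ against a Wiener process. This yields a randomized control with terminal law $\nu$ and energy $J(u)-\E\int|u-\hat u(t,z)|^2dt$. Optimality forces $u=\hat u(t,z)$.

We next show that the two problems have the same infimum, even without (H). Let $(u^*,z^*)$ solve Problem \ref{pb:relaxed}, and let $\eps>0$ be small. By \eqref{ctrl}, there is $\eps_1\in(0,\eps)$ with $G(\eps_1)>G(\eps)$. Choose a deterministic $F$ on $[0,\eps_1]$ with $\int FF'dt=I_p$ and $\int F\ell'dt=0$, and put $\zeta=\int_0^{\eps_1}F\,dv$. Use $u=0$ on $[0,\eps_1]$ and $u=k'\zeta$ on $(\eps_1,\eps]$. This is admissible, because $\eta=v$ on $[0,\eps_1]$. The vector
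\[
z(\eps)=z^0(\eps)+\big(G(\eps_1)-G(\eps)\big)\zeta
\]
has a density, since $\zeta$ is independent of $z^0(\eps)$.

On $[\eps,T]$, the randomized control $u^*+k'G(\eps)^{-1}(z^*(\eps)-z(\eps))$ leads from $z(\eps)$ to $z^*(T)$. By Propositions \ref{p:dual} and \ref{p:path}, applied on $[\eps,T]$, an admissible control reaches $\nu$ from $z(\eps)$ with no more energy. The concatenation is admissible, because $z(\eps)$ and the effect of $u|_{[0,\eps]}$ on later measurements are known at time $\eps$. As $\eps\to0$, the energy spent on $[0,\eps]$ tends to $0$, and $z^*(\eps)-z(\eps)\to0$ in mean square. So the total energy tends to $\cJ(\nu)$. We have proved the following.

\begin{thm}\label{thm:general}
Assume \eqref{ctrl}, and let $\rho=\nu*\cN(0,\tilde\Sigma)$ for any probability law $\nu$.
\begin{enumerate}
\item[(a)] The law $\rho$ is reachable if and only if $\cJ(\nu)<\infty$. The infimum in Problem \ref{pb:main} equals $\cJ(\nu)$ and is given by \eqref{duality}.
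\item[(b)] If (H) holds and $\rho$ is reachable, then Problem \ref{pb:main} has exactly one solution. It is a feedback $u(t)=\hat u(t,z(t))$, and it is also the only optimal randomized control.
\end{enumerate}
\end{thm}

\subsection{Gaussian targets}

Let $\xi\sim\cN(0,\Sigma_\xi)$ with $\Sigma_\xi\ge0$, and let $\rho=\cN(0,\Sigma)$ with $X:=\Sigma-\tilde\Sigma>0$. Condition (H) is not assumed. Put
\[
N=G(0)^{-1}\Sigma_\xi G(0)^{-1},\qquad \Theta(t)=G(t)^{-1}-G(0)^{-1},
\]
so that $\Theta>0$ on $(0,T)$. For a matrix $K\ge0$, put
\[
\Lambda=K-G(0)^{-1},\qquad F_K=(I+G\Lambda)^{-1}\ell=(K+\Theta)^{-1}G^{-1}\ell .
\]
The matrix $I+G(t)\Lambda$ is invertible for $0<t\le T$, and also for $t=0$ when $K>0$. We look for solutions of
\begin{equation}\label{KX}
KX_0K=N,\qquad X_0+\int_0^TF_KF_K'\,dt=X,\qquad K\ge0,\quad X_0\ge0 .
\end{equation}
A singular $K$ is the analogue of the ``hard case'' of the trust-region problem \cite{MS}.

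\begin{proposition}\label{p:KX}
System \eqref{KX} has a solution. This holds for any $N\ge0$, $X>0$, square-integrable $\ell$, and continuous symmetric $G$ with $G(T)=0$ and $0<G(t)<G(0)$ on $(0,T)$.
\end{proposition}

\begin{proof}
Suppose first that $N>0$. For $K>0$, consider
\[
\mathcal L(K)=-\tr(K^{-1}N)+\int_0^T\tr(\ell'\Lambda F_K)\,dt-\tr(\Lambda X).
\]
Since $G^{-1}+\Lambda=K+\Theta>0$, the matrix $F_K(t)$ is the unique minimizer of
\begin{equation}\label{Q}
Q_t(F)=\tr\big[(F-\ell)'G^{-1}(F-\ell)+F'\Lambda F\big],
\end{equation}
and the minimum is $\tr(\ell'\Lambda F_K)$. Bound this minimum by taking $F=\ell$ on a final interval on which $\int|\ell|^2dt<\lambda_{\min}(X)/2$, and $F=0$ before it. We get
\[
\mathcal L(K)\le c-\tfrac12\lambda_{\min}(X)\|K\|-\tr(K^{-1}N),
\]
with $c$ independent of $N$. So $\mathcal L$ has a maximizer $K>0$. Its gradient $K^{-1}NK^{-1}+\int F_KF_K'\,dt-X$ vanishes there. This is \eqref{KX} with $X_0=K^{-1}NK^{-1}$.

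For general $N$, let $(K_j,X_j)$ be the solution just found for $N+I/j$, and write $F_j=F_{K_j}$. The value of $\mathcal L$ at $G(0)^{-1}$ is bounded in $j$, so the estimate above bounds $K_j$. Also $0\le X_j\le X$. Pass to a subsequence with $K_j\to K$ and $X_j\to X_\infty$. Then $KX_\infty K=N$, and $F_j\to F_K$ in $L^2(\eps,T)$ for each $\eps>0$. Hence $F_K\in L^2(0,T)$, and
\[
S:=X-X_\infty-\int_0^TF_KF_K'\,dt=\lim_{\eps\to0}\lim_j\int_0^\eps F_jF_j'\,dt\ \ge0 .
\]
Since $\Theta\ge0$,
\[
\int_0^\eps\tr(F_j'K_jF_j)\,dt\le\int_0^\eps\tr(F_j'G^{-1}\ell)\,dt\le(\tr X)^{1/2}\,\|G^{-1}\ell\|_{L^2(0,\eps)} .
\]
Thus $\tr(KS)=0$, which gives $KS=0$. Take $X_0=X_\infty+S$.
\end{proof}

Fix a solution of \eqref{KX}, and take any randomized control with $z(T)\sim\cN(0,X)$. Decompose its martingale as $M=M(0)+\int F\,dv+M^\perp$, where $F$ is predictable and $M^\perp$ is a martingale orthogonal to $v$ that starts at $0$. Add the constant $\E\,M(T)'\Lambda M(T)=\tr(\Lambda X)$ to the identity of Proposition \ref{p:energy}(i). With $Q_t$ as in \eqref{Q},
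\begin{align*}
J(u)+\tr(\Lambda X)={}&\E\big\{M(0)'KM(0)-2M(0)'G(0)^{-1}\xi+\xi'G(0)^{-1}\xi\big\}+\E\int_0^TQ_t(F(t))\,dt\\
&+\E\int_{(0,T)}\tr\big((K+\Theta)\,d[M^\perp]\big)+\E\int_0^T|u-k'\lambda|^2dt .
\end{align*}
By \eqref{KX}, $G(0)^{-1}\xi$ lies in the range of $K$ almost surely. The four terms therefore take their pointwise minima exactly when
\begin{equation}\label{optcond}
KM(0)=G(0)^{-1}\xi,\qquad F=F_K,\qquad M^\perp=0,\qquad u=k'\lambda .
\end{equation}

These conditions can be met. Take $M(0)\sim\cN(0,X_0)$ independent of $v$, and set $\xi=G(0)KM(0)$, which has the required law. Then $M=M(0)+\int F_K\,dv$ ends with law $\cN(0,X)$. Since $M(0)-\xi=-G(0)\Lambda M(0)$ and $F_K-\ell=-G\Lambda F_K$, Proposition \ref{p:energy}(ii) yields the control $u=-k'\Lambda M$. Its trajectory is $z=(I+G\Lambda)M$, and its energy is
\begin{equation}\label{value}
\tr\big(\Lambda G(0)\Lambda X_0\big)+\int_0^T\tr\big(F_K'\Lambda G\Lambda F_K\big)\,dt .
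\end{equation}

It follows that every solution of Problem \ref{pb:relaxed} satisfies \eqref{optcond}. For any such solution, $M(0)$ is independent of $\int F_K\,dv$, so characteristic functions give $M(0)\sim\cN(0,X_0)$. The solution is thus unique in law. If $(\bar K,\bar X_0)$ also solves \eqref{KX}, the same control satisfies \eqref{optcond} for both pairs. Then $\bar X_0=X_0$, $(K-\bar K)X_0=0$ and $(K-\bar K)F_K=0$. Hence $(K-\bar K)X=0$, and $\bar K=K$.

By Theorem \ref{thm:general}(a), Problem \ref{pb:main} has a solution exactly when this randomized control is admissible. Suppose that it is adapted to $(\xi,v)$. We may then take $(\cG_t)$ to be the augmented filtration of $(\xi,v)$, and $M(0)$ is a function of $\xi=G(0)KM(0)$. For a Gaussian vector this means $\rank X_0=\rank(KX_0K)=\rank\Sigma_\xi$.

Conversely, if these ranks agree, then $M(0)$ is linear in $\xi$. Substitute $dv=d\eta-(\g u)dt$ in $u=-k'\Lambda M$. This gives a linear Volterra equation of the second kind for $u$, with a square-integrable kernel and a forcing term adapted to $(\xi,\eta)$. Its solution is a causal function of the forcing term, so $u$ is admissible. This completes the proof of our second result.

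\begin{thm}\label{thm:gauss}
Assume \eqref{ctrl}. Let $\xi\sim\cN(0,\Sigma_\xi)$ and $\rho=\cN(0,\Sigma)$, with $\Sigma_\xi\ge0$ and $\Sigma>\tilde\Sigma$. Then \eqref{KX} has exactly one solution, $\rho$ is reachable, and the infimum in Problem \ref{pb:main} is \eqref{value}. It is attained if and only if
\[
\rank X_0=\rank\Sigma_\xi ,
\]
which for system \eqref{system} means $X_0=0$. In that case the unique optimal control is
\[
u(t)=-k(t)'\Lambda\big(I+G(t)\Lambda\big)^{-1}z(t),\qquad 0<t\le T .
\]
\end{thm}

In the setting of \cite{ACGP}, $\ell=k$ and $N>0$. Then $K>0$ and $F_KF_K'=-\frac{d}{dt}(K+\Theta)^{-1}$, whose integral is $K^{-1}$. With $Z=K^{-1}$, system \eqref{KX} becomes $Z+ZNZ=\Sigma$. This is the quadratic equation solved there.

\subsection{The number of sensors}

We return to \eqref{system}, with coefficients that are real analytic on a neighborhood of $[0,T]$ and with $G(0)>0$. Then $k$ and $\ell$ in \eqref{kl} are analytic. For $b\ne0$, the function $b'k$ cannot vanish on an interval, so \eqref{ctrl} holds. Put
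\[
k_0=C\Phi(T,0)B(0),\qquad \ell_0=C\Phi(T,0)\Sigma_0D(0)' .
\]
Let $\cE$ be the set of $\Sigma>\tilde\Sigma$ for which the target $\cN(0,\Sigma)$ has no optimal control. In the two proofs below, we change output coordinates so that $G(0)=I$.

\begin{proposition}\label{p:fail}
If $\range k_0\not\subset\range\ell_0$, then $\cE$ contains a half-line.
\end{proposition}

\begin{proof}
After a rotation, $e_1'\ell_0=0$ and $e_1'k_0\ne0$. Partition $\Theta$ and $\gamma=G^{-1}\ell$ according to $\R^p=\R\times\R^{p-1}$; for $p=1$ the second block is absent. Since $\dot\Theta(0)=k_0k_0'$, the entry $\Theta_{11}$ has a simple zero at $t=0$. Both $\Theta_{12}$ and $\gamma_1$ vanish there too. So $\Theta_{12}/\Theta_{11}$ and $\gamma_1/\Theta_{11}$ are bounded near $0$.

For $K=\diag(0,K_2)$, the blocks of $F_K$ satisfy
\[
F_1=\frac{\gamma_1-\Theta_{12}F_2}{\Theta_{11}},\qquad
(K_2+\hat\Theta)F_2=\gamma_2-\frac{\Theta_{21}\gamma_1}{\Theta_{11}},\qquad
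\hat\Theta:=\Theta_{22}-\frac{\Theta_{21}\Theta_{12}}{\Theta_{11}} .
\]
Let $\hat G=(I+\hat\Theta)^{-1}$ and $\hat\ell=\hat G(\gamma_2-\Theta_{21}\gamma_1/\Theta_{11})$. We have $0<\hat\Theta\le\Theta_{22}$, and $\hat\Theta^{-1}$ is a block of $\Theta^{-1}$, which tends to $0$ at $T$. Hence $\hat G$ is continuous, with $\hat G(0)=I$, $\hat G(T)=0$, and $0<\hat G<I$ in between. The function $\hat\ell$ is bounded near $0$. It is also bounded away from $0$, since it equals $F_2$ for $K_2=I$.

Apply Proposition \ref{p:KX} to $(\hat G,\hat\ell)$, with $N=0$ and $X=I$. We obtain $K_2,X_2\ge0$ with $K_2X_2=0$ and $X_2+\int F_2F_2'\,dt=I$. The formula for $F_1$ shows that $F_K$ is square integrable near $0$, and hence on $[0,T]$. For $s>0$, let
\[
X_0=\diag(s,X_2),\qquad X=X_0+\int_0^TF_KF_K'\,dt .
\]
If $a'Xa=0$, then $a_1=0$, and then $a=0$ because the lower block of $X$ is $I$. Thus $X>0$, and $(K,X_0)$ solves \eqref{KX} with $X_0\ne0$. By Theorem \ref{thm:gauss}, $X+\tilde\Sigma\in\cE$.
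\end{proof}

\begin{proposition}\label{p:dim}
The Hausdorff dimension of $\cE$ is at most $p(p+1)/2-\rank\ell_0$.
\end{proposition}

\begin{proof}
Let $(K,X_0)$ correspond to a point of $\cE$, so that $X_0\ne0$ and $KX_0=0$. The function $F_K$ is meromorphic and square integrable, hence analytic at $0$. Setting $t=0$ in $(K+\Theta)F_K=G^{-1}\ell$ gives $KF_K(0)=\ell_0$. Therefore $\range X_0\subset\ker K\subset\ker\ell_0'$, and $K-X_0$ has a unit eigenvector in $\ker\ell_0'$.

Parametrize the symmetric matrices with this property by the eigenvector, its eigenvalue, and the restriction to its orthogonal complement. They form a smooth image of a manifold of dimension
\[
(p-\rank\ell_0-1)+1+p(p-1)/2=p(p+1)/2-\rank\ell_0 .
\]
The matrices $K$ and $X_0$ are the positive and negative parts of $K-X_0$, and so are Lipschitz functions of it.

It remains to show that $K\mapsto\int F_KF_K'\,dt$ is locally Lipschitz on each of countably many sets that cover the relevant $K$. Write
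\[
F_K=\operatorname{adj}(I+G\Lambda)\,\ell\,/\det(I+G\Lambda).
\]
Numerator and denominator are polynomial in $K$ and analytic in $t$. Let $\mathcal K_j$ consist of the $K\ge0$ for which $F_K$ is analytic at $0$ and the denominator vanishes there to order exactly $j$. Delete from numerator and denominator their Taylor terms of order less than $j$, and divide both by $t^j$. On $\mathcal K_j$ this leaves $F_K$ unchanged, and the new denominator has no zero on $[0,T]$. So, near each of its points, the map agrees on $\mathcal K_j$ with a smooth function of $K$.
\end{proof}

Finally, let $p=1$. Let $k$ and $\ell$ vanish at $t=0$ to orders $a$ and $b$, with $b=\infty$ if $\ell\equiv0$. If $b\le2a$, then $\beta=\ell'|k|^2/|\ell|^2$ is bounded near $0$, and the integrand in (H) is $O(t^{2a-b-1/2})$. So (H) holds. If $b>2a$, then for $K=0$ the function $F_K=\ell/(1-G/G(0))$ is bounded. For every $X>\int|F_K|^2dt$, system \eqref{KX} is then solved by $K=0$ and some $X_0>0$. Together with Theorems \ref{thm:general} and \ref{thm:gauss}, these observations give our last result.

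\begin{thm}\label{thm:sensors}
Let \eqref{system} have analytic coefficients, with $\Sigma_0\ge0$ and $G(0)>0$.
\begin{enumerate}
\item[(a)] If $\rank\ell_0=p$, every reachable law has a unique optimal control.
\item[(b)] If $\range k_0\not\subset\range\ell_0$, then $\cE$ contains a half-line.
\item[(c)] The set $\cE$ has Hausdorff codimension at least $\rank\ell_0$. In particular, it is Lebesgue null if $\ell_0\ne0$.
\item[(d)] If $p=1$, every reachable law has an optimal control if and only if the order of vanishing of $\ell$ at $0$ is at most twice that of $k$.
\item[(e)] Suppose that
\begin{equation}\label{generic}
\rank\ell_0=\min(p,r),\qquad \rank\,[\,k_0\ \ \ell_0\,]=\min(p,m+r).
\end{equation}
Then every reachable law has an optimal control if and only if $r\ge p$.
\end{enumerate}
\end{thm}

Part (e) is (a) when $r\ge p$ and (b) when $r<p$. Since $G(0)>0$ forces $C$ to have rank $p$, conditions \eqref{generic} hold for all $(B(0),D(0))$ outside a proper algebraic set whenever $\Sigma_0>0$. The theorem does not decide whether all reachable laws have optimal controls in the remaining case, where $p>1$ and $\range k_0\subset\range\ell_0\ne\R^p$.

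\section{Examples}\label{examples}

Take the stochastic oscillator of \cite{ACGP}, now with a noisy position sensor:
\[
A=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad B=B_1=\begin{bmatrix}0\\1\end{bmatrix},\qquad D=\begin{bmatrix}1&0\end{bmatrix},\qquad \Sigma_0=\tfrac12I,\qquad T=1 .
\]
If only the momentum is steered, then $C=[\,0\ \ 1\,]$ and
\[
\ell_0=-\frac{e^{-1/2}}{\sqrt3}\sin\frac{\sqrt3}{2}\ne0 .
\]
By Theorem \ref{thm:sensors}(a), every reachable momentum law, Gaussian or not, has a unique optimal control. If position and momentum are both steered, then $C=I$, and the vectors $k_0=e^Ae_2$ and $\ell_0=\frac12e^Ae_1$ are independent. Almost every covariance $\Sigma>P(1)$ has an optimal control, but there is a half-line of such covariances with none.

The set $\cE$ can be large when $\ell_0=0$. Consider
\[
dx=u\,dt+dw,\qquad x(0)=0,\qquad do=x\,dt+dw_1,\qquad y=x,\qquad T=1 .
\]
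Here $k=1$, $\ell(t)=P(t)=\tanh t$, and $F_K(t)=\tanh t/(t+(1-t)K)$. By Theorem \ref{thm:gauss}, a target $\cN(0,\Sigma)$ with $\Sigma>\tanh1$ has an optimal control if and only if
\[
\Sigma\le\tanh1+\int_0^1\frac{\tanh^2t}{t^2}\,dt\approx1.59 .
\]
The integral is the threshold of \cite[Theorem 3]{LT}, evaluated for the filter equation. Above it, the infimum of the energy is $\Sigma-\tanh1-\int_0^1t^{-1}\tanh^2t\,dt$, and no admissible control, linear or not, attains it.

The obstruction can be seen directly. By It\^o's formula for $z^2/t$, the excess of $J(u)$ over this value is $\E\int_0^1(u-z/t)^2dt$. It vanishes only if
\[
z(t)=t\Big(\zeta+\int_0^t\frac{\tanh s}{s}\,dv(s)\Big)
\]
for some $\zeta$ that is known at time $0$. The target requires $\zeta$ to have positive variance, whereas at time $0$ nothing has yet been measured.

\begin{thebibliography}{99}
\bibitem{AM} D. F. Allinger and S. K. Mitter, New results on the innovations problem for non-linear filtering, {\em Stochastics}, {\bf 4}, 1981.
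\bibitem{ACGP} D. Alpago, Y. Chen, T. Georgiou and M. Pavon, Optimal steering for non-Markovian Gaussian processes, arXiv:1903.00525, 2019.
\bibitem{BB} I. M. Balci and E. Bakolas, Exact SDP formulation for discrete-time covariance steering with Wasserstein terminal cost, arXiv:2205.10740, 2022.
\bibitem{BSV} P. Bank, H. M. Soner and M. Vo\ss, Hedging with temporary price impact, {\em Math. Financ. Econ.}, {\bf 11}, 2017.
\bibitem{BECH} G. A. Bondar, A. Eldesoukey, Y. Chen and A. Halder, Nonlinear non-Gaussian density steering with input and noise channel mismatch: Sinkhorn with memory for solving the control-affine Schr\"odinger bridge problem, arXiv:2604.23370, 2026.
\bibitem{Bre} Y. Brenier, Polar factorization and monotone rearrangement of vector-valued functions, {\em Comm. Pure Appl. Math.}, {\bf 44}, 1991.
\bibitem{BS} G. Brunick and S. Shreve, Mimicking an It\^o process by a solution of a stochastic differential equation, {\em Ann. Appl. Probab.}, {\bf 23}, 1584--1628, 2013.
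\bibitem{CFS} P. Cannarsa, H. Frankowska and T. Scarinci, Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control, {\em SIAM J. Control Optim.}, {\bf 53}, 2015.
\bibitem{CGP1} Y. Chen, T. T. Georgiou and M. Pavon, Optimal steering of a linear stochastic system to a final probability distribution, Part I, {\em IEEE Trans. Automat. Control}, {\bf 61}, 1158--1169, 2016.
\bibitem{CGPout} Y. Chen, T. T. Georgiou and M. Pavon, Steering state statistics with output feedback, {\em Proc. IEEE Conf. Decision and Control}, 2015; arXiv:1504.00874.
\bibitem{CCGP} V. Ciccone, Y. Chen, T. T. Georgiou and M. Pavon, Regularized transport between singular covariance matrices, arXiv:2006.10000, 2020.
\bibitem{EMZ} R. Eldan, D. Mikulincer and A. Zhai, The CLT in high dimensions: quantitative bounds via martingale embedding, {\em Ann. Probab.}, {\bf 48}, 2020.
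\bibitem{EG} L. C. Evans and R. F. Gariepy, {\em Measure Theory and Fine Properties of Functions}, CRC Press, 1992.
\bibitem{Hit} M. Hitsuda, Representation of Gaussian processes equivalent to Wiener process, {\em Osaka J. Math.}, {\bf 5}, 1968.
\bibitem{Kai} T. Kailath, An innovations approach to least-squares estimation, Part I: Linear filtering in additive white noise, {\em IEEE Trans. Automat. Control}, {\bf 13}, 1968.
\bibitem{Leo} C. L\'eonard, A survey of the Schr\"odinger problem and some of its connections with optimal transport, {\em Discrete Contin. Dyn. Syst.}, {\bf 34}, 1533--1574, 2014.
\bibitem{LRT} F. Liu, G. Rapakoulias and P. Tsiotras, Optimal covariance steering for discrete-time linear stochastic systems, arXiv:2211.00618, 2022.
\bibitem{LT} F. Liu and P. Tsiotras, Optimal covariance steering for continuous-time linear stochastic systems with additive noise, arXiv:2206.11201, 2022.
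\bibitem{Mik} T. Mikami, Stochastic optimal transport revisited, arXiv:2003.11811, 2020.
\bibitem{MT} T. Mikami and M. Thieullen, Duality theorem for the stochastic optimal control problem, {\em Stochastic Process. Appl.}, {\bf 116}, 1815--1835, 2006.
\bibitem{MS} J. J. Mor\'e and D. C. Sorensen, Computing a trust region step, {\em SIAM J. Sci. Stat. Comput.}, {\bf 4}, 1983.
\bibitem{Nak} Y. Nakano, Duality and well-posedness for path-dependent inverse stochastic control, arXiv:2612.16176, 2026.
\bibitem{ROT} J. Ridderhof, K. Okamoto and P. Tsiotras, Chance constrained covariance control for linear stochastic systems with output feedback, arXiv:2001.04544, 2020.
\bibitem{Roc} R. T. Rockafellar, {\em Convex Analysis}, Princeton University Press, 1970.
\bibitem{TT} X. Tan and N. Touzi, Optimal transportation under controlled stochastic dynamics, {\em Ann. Probab.}, {\bf 41}, 2013.
\bibitem{Tsi} B. S. Tsirelson, An example of a stochastic differential equation having no strong solution, {\em Theory Probab. Appl.}, {\bf 20}, 1975.
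\bibitem{Ver} A. Yu. Veretennikov, On strong solutions and explicit formulas for solutions of stochastic integral equations, {\em Math. USSR Sb.}, {\bf 39}, 1981.
\end{thebibliography}
\end{document}
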